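# The Price of Confidence: Tight Information-Computation Gaps for Private Parity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev and Hopkins showed that, unless NP = RP, a polynomial-time private learner for parities cannot have the optimal dependence on its failure probability $\beta$, provided that it must output a parity. They establish a superconstant gap, while the algorithm they compare with loses a factor as large as the dimension $d$. We determine the gap. Assuming the hardness of low-noise LPN, the polynomial-time sample complexity under $\varepsilon$-differential privacy, at error $\alpha$, is
$$\Theta\Big(\frac{d}{\varepsilon\alpha}\Big(1+\frac{\log(1/\beta)}{\log d}\Big)\Big).$$
We also give matching bounds for approximate and concentrated privacy. In all three settings, the lower bound obtained through automatic robustness cannot be improved.

We then show that NP ≠ RP alone implies a gap for *improper* learners, which may output any circuit. The proof uses a second consequence of pure privacy: after a random linear lift of the data, a learner with few samples can predict the labels only if some parity correlates with them.

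## 1 Introduction

Parities on $d$ bits can be learned with $\varepsilon$-differential privacy (DP), to error $\alpha$ and with probability $1-\beta$, from $O((d+\log(1/\beta))/(\varepsilon\alpha))$ samples in exponential time. The polynomial-time learner of Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith [KLNRS11] reaches high confidence by repetition, and uses $O(d\log(1/\beta)/(\varepsilon\alpha))$ samples. Without privacy there is no such difference, since Gaussian elimination already achieves an additive bound.

Georgiev and Hopkins [GH22] found a reason for the difference. A private algorithm that rarely fails must tolerate corrupted samples, and solving noisy linear equations is NP-hard. Their Corollary 4.3 concludes that efficient learners need $\omega(\log(1/\beta)/(\varepsilon\alpha))$ samples. This leaves almost the whole range between the sum and the product open.

> *Question 1: What does each additional bit of confidence cost a polynomial-time private learner?*

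Their reduction reads an assignment off the hypothesis, so it needs the learner to be *proper*, meaning that it outputs a parity. This restriction could matter. Improper learners can save many samples under pure privacy [BBKN14], and there are known barriers to proving improper learning NP-hard [ABX08].

> *Question 2: Does worst-case hardness imply a gap when the learner may output any hypothesis?*

### 1.1 Our Contributions

Write $L=\ln(1/\beta)$. We treat pure DP, approximate DP and zero-concentrated DP (zCDP) together. Up to a constant, the number of corruptions tolerated by the argument of [GH22, Theorem 3.1] is

$$t=\begin{cases}L/\varepsilon&\text{for }\varepsilon\text{-DP},\\ \min\{L,\ln(\varepsilon/\delta)\}/\varepsilon&\text{for }(\varepsilon,\delta)\text{-DP},\\ \sqrt L/\varepsilon&\text{for }\varepsilon^2\text{-zCDP}.\end{cases}$$

*Private* means any one of these notions, with the corresponding $t$. Throughout, $d\ge10$, $\alpha\le1/8$, $\varepsilon\le1$, $\beta\le10^{-4}$ and $\delta\le10^{-4}\varepsilon$. The parameters are efficiently computable functions of $d$, and $1/\alpha$, $1/\varepsilon$ and $L$ are polynomially bounded. A learner is *efficient* if it runs in time $\mathrm{poly}(d)$ on every dataset.

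**Table 1. Learning parities with $\varepsilon$-DP.** Sample complexity is in units of $1/(\varepsilon\alpha)$.

| Source | Runtime | Output | Assumption | Samples |
|---|---|---|---|---|
| [KLNRS11] | exp | parity | none | $O(d+L)$ |
| [KLNRS11] | poly | parity | none | $O(dL)$ |
| [GH22] | poly | parity | NP ≠ RP | $\omega(L)$ |
| Theorem 1.2 | poly | parity | none | $O(d+dL/\log d)$ |
| Theorem 1.2 | poly | any | low-noise LPN | $\Omega(d+dL/\log d)$ |
| Corollary 1.4 | poly | any | NP ≠ RP | $d^{1+\Omega(1/\log\log d)}$ at $L=d$ |

**The tight tradeoff.** In the learning parity with noise problem $\mathsf{LPN}(d,\eta)$, an algorithm draws independent pairs $(x,y)$ with $x$ uniform in $\mathbb F_2^d$. Either the labels are uniform, or $y=\langle s,x\rangle+\mathrm{Ber}(\eta)$ for a hidden uniform $s$. The algorithm must say which, with success probability $2/3$ in each case. For small $\eta$, the best known algorithms take time $e^{\Theta(\eta d)}\mathrm{poly}(d)$.

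**Conjecture 1.1 (Low-noise LPN).** *For every $K$ there is a $C$ such that no randomized algorithm with running time $d^K$ solves $\mathsf{LPN}(d,C\ln d/d)$ for infinitely many $d$.*

**Theorem 1.2.** *Let $\beta\ge e^{-d}$. There is an efficient, proper, private learner for parities using*
$$O\Big(\frac d\alpha\Big(\frac1\varepsilon+\frac t{\log d}\Big)\Big)$$
*samples. Under Conjecture 1.1, every efficient private learner, proper or not, needs this many samples, up to a constant depending on the exponent of its running time. For $\varepsilon$-DP, both statements also hold when $\beta<e^{-d}$.*

So confidence is free down to $\beta=1/\mathrm{poly}(d)$. At $\beta=e^{-d}$ the gap for pure DP is nearly quadratic: $d$ against $d^2/\log d$.

Weaker assumptions give correspondingly weaker bounds. Hardness of LPN at any noise rate $\eta\le1/16$ gives $n=\Omega(t/(\alpha\eta))$. This covers the rates $d^{-1/2}$ and $\log^2d/d$ used in cryptography [Ale03, BLVW19].

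**Worst-case hardness of improper learning.** The nearest codeword problem $\mathsf{NCP}(m,G)$ takes $N$ linear equations over $\mathbb F_2$ in $m$ unknowns and an integer $k\ge1$. In a YES instance, some assignment violates at most $k$ equations. In a NO instance, every assignment violates at least $Gk$.

**Theorem 1.3.** *Let $M$ be an efficient private learner for parities that uses $n$ samples.*

*(a) If $M$ is proper, then $\mathsf{NCP}(d,G)$ has a randomized polynomial-time algorithm for some $G=O(1+\alpha n/t)$.*

*(b) If $M$ is $\varepsilon$-DP and outputs arbitrary circuits, then $\mathsf{NCP}(\lfloor d/4\rfloor,G)$ has a randomized polynomial-time algorithm for some*
$$G=O\Big(\Big(1+\frac{\varepsilon\alpha n}d\Big)\Big(1+\frac{\varepsilon\alpha n}L\Big)\Big).$$

**Corollary 1.4.** *There is a constant $c>0$ such that, unless NP = RP, neither of the following exists:*

*(a) an efficient, proper, private learner with $n\le d^{c/\log\log d}\,t/\alpha$ for all large $d$;*

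*(b) an efficient, possibly improper, $\varepsilon$-DP learner with $\beta=e^{-d}$ and $n\le d^{1+c/\log\log d}/(\varepsilon\alpha)$ for all large $d$.*

In case (b), $O(d/(\varepsilon\alpha))$ samples suffice in exponential time. We know of no earlier NP-hardness result for improper private learning of parities.

The best known polynomial-time ratio for the nearest codeword problem has order $m/\log m$ [BK02]. By Theorem 1.3(a), a proper learner that beats Theorem 1.2 by a superconstant factor would improve this ratio for the decision problem. For improper learners our worst-case bound is not tight. Even if this ratio is optimal, part (b) gives only $\varepsilon\alpha n=\Omega(d\sqrt{L/\log d})$ for $L\le d$.

**Algorithms.** The upper bound is one point on a tradeoff between time and samples.

**Theorem 1.5.** *For every $T\ge2$ there is a proper private learner that runs in time $\mathrm{poly}(n,T)$ on every dataset and uses*
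$$n=O\Big(\frac{d+L}\alpha\Big(\frac1\varepsilon+\frac t{\ln T}\Big)\Big)$$
*samples.*

Our last example shows that neither our computational lower bounds nor Corollary 4.3 of [GH22] extend to learners that need only be fast on correctly labeled data.

**Proposition 1.6.** *There is a proper $\varepsilon$-DP learner with $O((d+L)/(\varepsilon\alpha))$ samples that halts after one Gaussian elimination on every dataset consistent with a parity.*

### 1.2 Related Work

*Privacy and robustness.* Lemma 3.1 is the meta-theorem of [GH22], specialized to learning. Its application to LPN is direct. Hopkins, Kamath, Majid and Narayanan [HKMN23] give a converse transformation, which is efficient for suitable convex problems. Recent work on parities [NST26] still quotes the superconstant bound of [GH22].

*Boosting confidence.* Liu and Talwar [LT19] repeat a private algorithm at a constant-factor cost in privacy, and Proposition 1.6 uses their idea of retrying until success. Talwar [Tal24] studies the tradeoff between privacy and the number of calls in black-box repetition. The pure-DP upper bound in Theorem 1.2 can also be assembled from these tools and [KLNRS11]. Our algorithm instead uses a test in the style of propose-test-release [DL09], which handles all three privacy notions. Our lower bounds apply to learners of any form.

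*Improper learning.* The output of a pure-DP learner on one fixed dataset gives a probabilistic representation of everything it can learn [BBKN14, BNS13]. We use this packing argument in Theorem 3.3. The new ingredient is a random lift that lets us apply it to worst-case NO instances. Kamath, Kumar and Manurangsi [KKM26] use privacy in a related spirit, to obtain input-independent advice in representation-independent lower bounds for private optimization. Hirahara [Hir22] proves NP-hardness of learning when the hypothesis is a program of bounded size. The barriers of [ABX08] concern learners with no privacy constraint and arbitrary polynomial sample size.

*Nearest codeword.* We use the NP-hardness factor $N^{\Omega(1/\log\log N)}$ of [DKRS03], which improves on the constant factors of [ABSS97]. Any stronger factor transfers through Theorem 1.3. In particular, the polynomial factor announced in [Ope26] would turn both gaps in Corollary 1.4 into $d^{\Omega(1)}$. We have not verified that announcement, and none of our statements depends on it.

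## 2 Preliminaries

**Differential privacy.** Two datasets are *neighbors* if they differ in one example. Let $P,Q$ be the output laws of a mechanism on any two neighbors. The mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and $\varepsilon$-DP if this holds with $\delta=0$ [DMNS06]. It is $\rho$-zCDP if the Rényi divergences satisfy $D_a(P\|Q)\le a\rho$ for all $a>1$ [BS16].

These inequalities compose additively and are preserved by post-processing and by mixtures. Also, $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP. For datasets differing in $k$ examples, *group privacy* gives
$$P(E)\le e^{\varepsilon k}\big(Q(E)+\delta/\varepsilon\big)\quad\text{under DP},\qquad D_2(P\|Q)\le2k^2\rho\quad\text{under zCDP}.\tag{1}$$

**Learning parities.** We identify $s\in\mathbb F_2^d$ with the function $x\mapsto\langle s,x\rangle$. For a distribution $\mathcal D$ on labeled examples, let $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. A *learner* takes $n$ independent samples and outputs a circuit $h$. Whenever some parity has error zero, $h$ must have error at most $\alpha$ with probability at least $1-\beta$.

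The *bias* of $\mathcal D$ is
$$\max_s\big|\mathbb E_{(x,y)\sim\mathcal D}(-1)^{y+\langle s,x\rangle}\big|.$$
Its *dilution* $\mathcal D^\alpha$ draws from $\mathcal D$ with probability $8\alpha$ and otherwise returns the example $(0,0)$.

**Fourier analysis.** Every $f:\mathbb F_2^d\to\{\pm1\}$ has an expansion $f(x)=\sum_\xi\hat f(\xi)(-1)^{\langle\xi,x\rangle}$ with $\sum_\xi\hat f(\xi)^2=1$.

## 3 Automatic Robustness and Automatic Linearity

We prove two properties of private learners. The first gives the completeness of our reductions.

**Lemma 3.1 (Automatic robustness, after [GH22]).** *Let $M$ be a private learner using $n$ samples. Suppose some parity has error at most $\eta$ on $\mathcal D$, where $\eta\le1/16$ and $160\alpha\eta n\le t$. Given $n$ samples from $\mathcal D^\alpha$, the learner outputs $h$ with $\mathrm{err}_{\mathcal D}(h)\le3/16$ with probability at least $4/5$.*

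*Proof.* Let $s$ be the parity, $S$ the sample, and $S^*$ the sample relabeled by $s$. The expected number of changed labels is at most $8\alpha\eta n\le t/20$. By Markov's inequality, at most $t/2$ labels change, except with probability $1/10$.

Let $B$ be the set of hypotheses that disagree with $s$ with probability more than $1/8$ under $\mathcal D$. Under $\mathcal D^\alpha$ they disagree with $s$ with probability more than $\alpha$. Hence $u=\Pr[M(S^*)\in B\mid S^*]$ satisfies $\mathbb Eu\le\beta$.

Suppose at most $t/2$ labels change. Under pure or approximate DP, (1) bounds $\Pr[M(S)\in B\mid S]$ by $e^{\varepsilon t/2}(u+\delta/\varepsilon)$. This has expectation at most $\sqrt\beta+\sqrt{\delta/\varepsilon}\le1/10$. Under zCDP, (1) gives $D_2\le L/2$, and Cauchy-Schwarz gives the bound $\sqrt{e^{L/2}u}$. This has expectation at most $\beta^{1/4}\le1/10$.

Thus $h\notin B$ with probability at least $4/5$, and then $\mathrm{err}_{\mathcal D}(h)\le1/8+\eta$. ∎

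For soundness, we want the learner to fail when no parity fits the data. An improper learner need not fail, because a worst-case instance may be fitted by a nonlinear function such as a lookup table. We therefore hide the instance behind a random linear map. A good parity survives this step and still takes only $d$ bits to describe. If the bias is small, however, any good hypothesis must involve many independent parities of the hidden map, and each costs $\Omega(d)$ bits. A pure-DP learner with few samples cannot release that much information.

Let $\mathcal D$ be a distribution on $\mathbb F_2^m\times\mathbb F_2$, and let $\Pi\in\mathbb F_2^{m\times d}$ have rank $m$. To sample the *lift* $\mathcal D_\Pi$, draw $(a,y)\sim\mathcal D$, choose $x$ uniformly subject to $\Pi x=a$, and return $(x,y)$. The parity $\Pi^\top s$ has the same error on $\mathcal D_\Pi$ as $s$ has on $\mathcal D$.

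**Lemma 3.2 (Random lifts).** *Let $d\ge4m$, and let $\mathcal D$ have bias at most $2^{-r}$ for an integer $r\ge6$. For every function $h:\mathbb F_2^d\to\mathbb F_2$ and a uniformly random $\Pi$ of rank $m$,*
$$\Pr_\Pi\big[\mathrm{err}_{\mathcal D_\Pi}(h)<3/8\big]\le2^{-rd/4}.$$

*Proof.* Let $f=(-1)^h$. Let $V$ be the row space of $\Pi$, which is a uniformly random subspace of dimension $m$. Given $\Pi x=a$, the character $(-1)^{\langle\xi,x\rangle}$ has mean zero if $\xi\notin V$. It equals $(-1)^{\langle s,a\rangle}$ if $\xi=\Pi^\top s$. Therefore
$$1-2\,\mathrm{err}_{\mathcal D_\Pi}(h)=\sum_{s\in\mathbb F_2^m}\hat f(\Pi^\top s)\;\mathbb E_{\mathcal D}(-1)^{y+\langle s,a\rangle}\le2^{-r}\sum_{\xi\in V}|\hat f(\xi)|.\tag{2}$$

Let $H=\{\xi:|\hat f(\xi)|\ge2^{-m}\}$. By Parseval's identity, $|H|\le2^{2m}$. The elements of $V\setminus H$ contribute at most $1$ to the last sum in (2).

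Suppose $H\cap V$ does not contain $r$ linearly independent vectors. Then $|H\cap V|\le2^r$, and by Cauchy-Schwarz its elements contribute at most $2^{r/2}$. The right side of (2) is then at most $2^{-r}+2^{-r/2}<1/4$, so the error exceeds $3/8$.

It remains to bound the probability that $H\cap V$ contains $r$ independent vectors. This is zero if $r>m$. Otherwise, $r$ fixed independent vectors all lie in $V$ with probability
$$\prod_{i=0}^{r-1}\frac{2^m-2^i}{2^d-2^i}\le2^{r(m-d)}.$$
A union bound over $r$-tuples from $H$ gives $2^{2mr+r(m-d)}\le2^{-rd/4}$. ∎

**Theorem 3.3 (Automatic linearity).** *Let $M$ be any $\varepsilon$-DP map from $n$ examples to functions on $\mathbb F_2^d$. Let $d\ge4m$, and let $\mathcal D$ be a distribution on $\mathbb F_2^m\times\mathbb F_2$ with bias at most $2^{-r}$, where*
$$r=6+\lceil500\,\varepsilon\alpha n/d\rceil.$$
*Choose $\Pi$ uniformly among matrices of rank $m$, and run $M$ on $n$ samples from $(\mathcal D_\Pi)^\alpha$. With probability at least $4/5$, the output has error at least $3/8$ on $\mathcal D_\Pi$.*

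*Proof.* Let $E_\Pi$ be the set of functions with error below $3/8$ on $\mathcal D_\Pi$. Let $S_0$ consist of $n$ copies of $(0,0)$. Since $M(S_0)$ is independent of $\Pi$, Lemma 3.2 gives $\Pr[M(S_0)\in E_\Pi]\le2^{-rd/4}$.

By Markov's inequality, the actual sample $S$ differs from $S_0$ in at most $80\alpha n$ places, except with probability $1/10$. Apply (1) with $\delta=0$ for each such $S$ and each $\Pi$, and average:
$$\Pr[M(S)\in E_\Pi]\le\tfrac1{10}+e^{80\varepsilon\alpha n}\,2^{-rd/4}\le\tfrac1{10}+e^{-d}\le\tfrac15.\qquad∎$$

## 4 Lower Bounds for Private Parity Learning

Both computational lower bounds use the following procedure.

> $\mathtt{Test}(\mathcal D)$: Run $M$ on $n$ samples from $\mathcal D^\alpha$ to get $h$. Accept if $h$ errs on at most a $9/32$ fraction of $300$ fresh samples from $\mathcal D$.

By Hoeffding's inequality, a hypothesis with error at most $3/16$ is accepted with probability at least $0.99$. One with error at least $3/8$ is rejected with probability at least $0.99$.

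### 4.1 The Information-Theoretic Term

We include this standard bound for completeness.

**Proposition 4.1.** *Every private learner uses $n\ge d/(32\varepsilon\alpha)$ samples.*

*Proof.* Replacing one example changes the output law by at most $2\varepsilon$ in total variation. For DP this holds because $e^\varepsilon-1+\delta\le2\varepsilon$. For zCDP it follows from Pinsker's inequality.

Choose $s$ uniformly, let $\mathcal D$ be uniform on the examples $(e_j,s_j)$, and run the learner on $\mathcal D^\alpha$. Flipping $s_j$ changes $8\alpha n/d$ labels in expectation. Hence $\Pr[h(e_j)\ne s_j]\ge1/2-8\varepsilon\alpha n/d$ for every $j$. By accuracy, the average of these probabilities is at most $1/8+\beta\le1/4$. ∎

### 4.2 The Tight Bound from LPN

**Proposition 4.2.** *An efficient private learner using $n$ samples yields a polynomial-time algorithm for $\mathsf{LPN}(d,\eta)$ whenever $\eta\le\min\{1/16,\ t/(160\alpha n)\}$.*

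*Proof.* Run $\mathtt{Test}$ on the given source of examples. If the labels are noisy parities, Lemma 3.1 shows that it accepts with probability at least $0.79$. If they are uniform, every hypothesis has error $1/2$, and it rejects with probability at least $0.99$. ∎

*Proof of the lower bound in Theorem 1.2.* Suppose the test runs in time $d^K$, and take $C$ from Conjecture 1.1. Proposition 4.2 gives $n>dt/(160C\alpha\ln d)$ for all large $d$. Combine this with Proposition 4.1. ∎

These proofs change only labels. The lower bound therefore holds even if the unlabeled examples are public.

### 4.3 Bounds from Worst-Case Hardness

*Proof of Theorem 1.3.* In part (a), set $r=2$. In part (b), take $r$ from Theorem 3.3. In both parts let
$$G=r(8+80\alpha n/t).$$
This has the claimed order, since $t=L/\varepsilon$ in part (b).

Given an instance with threshold $k$, we use the standard XOR amplification. To sample from $\mathcal D$, select each equation independently with probability $\sigma=r/(2Gk)\le1/16$, and output the sum of the selected equations. An assignment $s$ that violates $w$ of the original equations satisfies
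$$\mathrm{err}_{\mathcal D}(s)\le\sigma w,\qquad\mathbb E_{\mathcal D}(-1)^{y+\langle s,a\rangle}=(1-2\sigma)^w.$$
In a YES instance, some parity therefore has error at most $\eta=r/(2G)$. By the choice of $G$, this $\eta$ meets both conditions of Lemma 3.1. In a NO instance, the bias is at most $e^{-2\sigma Gk}\le2^{-r}$.

For (a), run $\mathtt{Test}(\mathcal D)$. It accepts YES instances with probability at least $0.79$. In a NO instance every parity has error at least $3/8$, so it rejects with probability at least $0.99$.

For (b), choose a random $\Pi$ and run $\mathtt{Test}(\mathcal D_\Pi)$. The lift can be sampled efficiently by linear algebra. It preserves the error of the good parity, so YES instances are again accepted with probability at least $0.79$. By Theorem 3.3, NO instances are rejected with probability at least $0.79$. ∎

*Proof of Corollary 1.4.* By [DKRS03], there is a $c_0>0$ such that the nearest codeword problem with $N$ equations and gap $N^{c_0/\log\log N}$ is NP-hard. After a change of basis, there are at most $N$ unknowns. Set $d=4N$ and $c=c_0/3$, adding unused unknowns as needed. By Theorem 1.3, either learner would solve the problem with gap $O(d^{2c/\log\log d})$, which is smaller for large $N$. Then NP ⊆ BPP, and so NP = RP. ∎

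## 5 Polynomial-Time Learning with $O(d\log(1/\beta)/\log d)$ Samples

We start from the basic step of [KLNRS11], with a parameter $p\le1/4$.

> $\mathtt{Try}(S)$: Keep each example independently with probability $p$. If the kept equations are consistent, return a uniformly random solution. Otherwise return $\bot$.

Let $q_S(h)$ be the probability of returning $h$, and let $\pi_S=\sum_hq_S(h)$. Note that $\pi_S>0$, since the empty system is consistent. We state three lemmas here and prove them in Section 6.

**Lemma 5.1 (Basic step, [KLNRS11]).** *For neighbors $S,S'$, we have $q_S(h)\le e^{3p}q_{S'}(h)$ and $\pi_S\le e^{3p}\pi_{S'}$. If $S$ consists of $n\ge(d+L+2)/(p\alpha)$ independent examples labeled by a parity, then $\pi_S=1$, and $\mathtt{Try}(S)$ has error at most $\alpha$ with probability at least $1-\beta/4$.*

*Proof of Proposition 1.6.* Take $p=\varepsilon/6$ and repeat $\mathtt{Try}$ until it returns a parity. The output law is $q_S/\pi_S$, which is $6p$-DP by Lemma 5.1. On a consistent dataset the first attempt succeeds. ∎

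This learner is slow when $\pi_S$ is small, so we privately test for that event. The statistic $p^{-1}\ln(1/\pi_S)$ has constant sensitivity, and it can be estimated in time $\mathrm{poly}(n,T)$ as long as it is at most $p^{-1}\ln T$. That range only has to exceed the noise needed for privacy, which has size $O(t)$.

**Lemma 5.2 (Noise).** *For each privacy notion there is a symmetric random variable $Z$ with $\Pr[Z>40t]\le\beta/4$ such that adding $Z$ to a statistic of sensitivity $5$ is, respectively, $(\varepsilon/4)$-DP, $(\varepsilon/4,\delta/2)$-DP, or $(\varepsilon^2/8)$-zCDP.*

Set
$$p=\min\Big\{\frac\varepsilon{36},\frac{\ln T}{80t}\Big\},\quad R=\frac{\ln T}p,\quad\zeta=\frac{\varepsilon^2\beta2^{-d}}{48},\quad J=\Big\lceil\frac{T^2}{p^2}\ln\frac3\zeta\Big\rceil.$$

> **Algorithm 1.** Input: a dataset $S$.
>
> 1. Run $\mathtt{Try}(S)$ independently $J$ times. Let $\hat\pi$ be the fraction of runs that return a parity, and set $\hat F=-p^{-1}\ln\max\{\hat\pi,1/T\}$.
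> 2. If $\hat F+Z>R/2$, set $h=\bot$ and go to Step 4.
> 3. Run $\mathtt{Try}(S)$ up to $J$ more times. Let $h$ be the first parity returned, or $\bot$ if there is none.
> 4. With probability $\beta/4$, replace $h$ by a uniform element of $\mathbb F_2^d\cup\{\bot\}$.
>
> Output $h$, interpreting $\bot$ as the zero parity.

**Lemma 5.3 (Privacy).** *Algorithm 1 is private.*

*Proof of Theorem 1.5.* Take $n=\lceil(d+L+2)/(p\alpha)\rceil$, which has the claimed order. The algorithm performs at most $2J=\mathrm{poly}(n,T)$ Gaussian eliminations, and it is private by Lemma 5.3.

If the labels come from a parity, then $\hat\pi=1$ and $\hat F=0$. Since $R/2\ge40t$, Step 2 aborts with probability at most $\beta/4$. Otherwise the first run in Step 3 returns a parity, which is inaccurate with probability at most $\beta/4$. Step 4 changes it with probability at most $\beta/4$. ∎

*Proof of the upper bound in Theorem 1.2.* For $L\le d$, apply Theorem 1.5 with $T=d$.

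For pure DP with $L>d$, run that learner on $\lceil(L+1)/d\rceil$ disjoint batches, each with error $\alpha/4$ and failure probability $e^{-d}$. This uses $O(dL/(\varepsilon\alpha\log d))$ samples. Except with probability $\beta/e$, some candidate has error at most $\alpha/4$.

Draw $O(L/(\varepsilon\alpha))$ fresh examples. By Chernoff bounds, except with probability $\beta/4$, that candidate has empirical error at most $\alpha/2$, while every candidate with error above $\alpha$ has empirical error at least $3\alpha/4$. The exponential mechanism [MT07], scored by the number of mistakes, then selects one of the latter with probability at most $\beta/4$. Each example is used by only one $\varepsilon$-DP step, so the whole learner is $\varepsilon$-DP. ∎

## 6 Omitted Proofs from Section 5

### 6.1 The Basic Step

*Proof of Lemma 5.1.* Adding an equation to a consistent system leaves its solution set unchanged, halves it, or empties it. So keeping example $i$ at most doubles the probability of returning any given $h$. If $S_{-i}$ omits that example, then
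$$(1-p)\,q_{S_{-i}}(h)\le q_S(h)\le(1+p)\,q_{S_{-i}}(h).$$
The first claim follows from $(1+p)/(1-p)\le e^{3p}$. Summing over $h$ gives the second.

If the labels come from a parity, every subsystem is consistent. A fixed parity with error above $\alpha$ satisfies all kept equations with probability at most $(1-p\alpha)^n$. A union bound gives failure probability at most $2^de^{-p\alpha n}\le\beta/4$. ∎

### 6.2 Choosing the Noise

*Proof of Lemma 5.2.* For pure DP, use Laplace noise of scale $20/\varepsilon$ [DMNS06]. Then $\Pr[Z>40t]=e^{-2L}/2\le\beta/4$. The same choice works for approximate DP when $L\le\ln(\varepsilon/\delta)$.

When $L>\ln(\varepsilon/\delta)$, condition this noise on
$$|Z|\le\frac{20}\varepsilon\ln\Big(1+\frac{e^{\varepsilon/4}-1}\delta\Big).$$
This is the truncated Laplace mechanism of [GDGK20], which is $(\varepsilon/4,\delta/2)$-DP at sensitivity $5$. Its range is at most $(20/\varepsilon)\ln(\varepsilon/\delta)=20t$.

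For zCDP, use Gaussian noise with standard deviation $10/\varepsilon$. This gives $(\varepsilon^2/8)$-zCDP [BS16], and $\Pr[Z>40t]\le e^{-8L}$. ∎

### 6.3 Privacy

*Proof of Lemma 5.3.* Fix neighbors $S,S'$. We first compare idealized executions on these two datasets, and then account for the idealization.

In the idealized executions, condition Step 1 on $|\hat\pi-\pi|\le p/T$, where $\pi$ is the true success probability. By Hoeffding's inequality this excludes probability at most $2\zeta/3$. Now $\hat F$ is within $1$ of $-p^{-1}\ln\max\{\pi,1/T\}$. By Lemma 5.1, the latter quantity differs by at most $3$ between $S$ and $S'$. So the two values of $\hat F$ always differ by at most $5$.

*Case 1: $\min\{\pi_S,\pi_{S'}\}\ge1/(4T)$.* Step 3 fails with probability at most $e^{-J/(4T)}\le\zeta/3$. Idealize it to an exact sample from $q/\pi$, for which the probability ratio between the datasets is at most $e^{6p}$. The decision in Step 2 satisfies the guarantee of Lemma 5.2, by closure under mixtures. Since $6p\le\varepsilon/4$, composition shows that the idealized laws satisfy the inequalities of
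$$(\varepsilon/2)\text{-DP},\qquad(\varepsilon/2,\delta/2)\text{-DP},\qquad\text{or}\qquad(\varepsilon^2/4)\text{-zCDP},\tag{3}$$
according to the notion in use.

*Case 2: $\min\{\pi_S,\pi_{S'}\}<1/(4T)$.* Both probabilities are then at most $1/(2T)$, so $\hat F=R$ on both datasets. Step 2 therefore passes with the same probability $g\le1/2$ on both. Put $\phi(z)=1-(1-z)^J$. Before Step 4, a parity $h$ has probability $g\,\phi(\pi)\,q(h)/\pi$, and $\bot$ has probability $1-g\,\phi(\pi)$.

The function $\phi$ is increasing and concave, with $\phi(0)=0$. Hence $\phi(\pi_S)$ and $\phi(\pi_{S'})$ are within a factor $e^{3p}$, and the probabilities of each parity are within a factor $e^{9p}$. The probabilities of $\bot$ are at least $1/2$ and differ by at most $3p/2$, so their ratio is at most $1+3p$. Since $9p\le\varepsilon/4$, (3) holds again.

*Removing the idealization.* Step 4 preserves (3). It also gives every outcome probability at least $\beta2^{-d}/8$, in both the real and the idealized executions. On each dataset, these two executions are within total variation distance $\zeta$. Their outcome probabilities are therefore within a factor $e^\tau$ of each other, where $\tau=8\zeta2^d/\beta=\varepsilon^2/6$.

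For pure and approximate DP, the real laws thus have parameters $\varepsilon/2+2\tau\le\varepsilon$ and $e^\tau\delta/2\le\delta$. For zCDP and $a\ge2$, they satisfy
$$D_a\le\frac{a\varepsilon^2}4+\frac{2a-1}{a-1}\,\tau\le\frac{a\varepsilon^2}2.$$
For $1<a<2$, monotonicity gives $D_a\le D_2\le\varepsilon^2\le a\varepsilon^2$. ∎

## References

[ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[ABX08] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[BBKN14] A. Beimel, H. Brenner, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.

[BK02] P. Berman, M. Karpinski. Approximating minimum unsatisfiability of linear equations. *SODA*, 2002.

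[BLVW19] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. *EUROCRYPT*, 2019.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[DKRS03] I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

[DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

[GH22] K. Georgiev, S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724.

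[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[HKMN23] S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.

[KKM26] P. Kamath, R. Kumar, P. Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[LT19] J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[NST26] M. Noivirt, J. Sorrell, E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499.

[Ope26] OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. 2026. Cited from memory.

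[Tal24] K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. Preprint, 2024.
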